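\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\Delta_{\mathrm{rep}}}

\title{Doubly Exponential Convergence of Latent-Space Bayesian Optimisation
with Sequential Domain Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimisation (BO) in the latent space of a variational autoencoder (VAE)
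replaces a high-dimensional search by a $d$-dimensional one. Long, Cartis and Fink
Shustin combined it with sequential domain reduction (SDR). With SDR switched off,
they bounded the simple regret of Mat\'ern-$5/2$ expected improvement (EI) by
$O(n^{-1/d})$ plus a representation gap. A theorem of Vazquez and Petit has since
improved the first term to $O(n^{-5/(2d)})$. Here we analyse the method with SDR
switched on. If the reduction starts after half of the budget, the latent error
remains $O(n^{-5/(2d)})$ for every objective in the kernel's Hilbert space, and it
falls to $\exp(-e^{cn})$ whenever the objective grows quadratically from a unique
minimiser. This condition is generic, and $c$ depends only on $d$ and the SDR
parameters. Accuracy $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$
evaluations. We prove that this order is optimal, and that EI without SDR needs
$\Omega(\log^{d/5}(1/\varepsilon))$ evaluations on the same class. The analysis
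allows refitted hyperparameters and inexact acquisition maximisation, and it gives
an exponential rate for non-isolated minimisers under a safeguarded update.
Finally, we show that the earlier PAC--Bayes certificate for the representation
gap is at least half the mean distance between data points, whatever the VAE, and
we replace it with a consistent one.
\end{abstract}

\section{Introduction}

We study the black-box problem
\begin{equation}\label{P}
  f^\star=\min_{x\in\cX}f(x), \tag{P}
\end{equation}
where $\cX\subset\R^D$ is compact and $f$ is $L_f$-Lipschitz and costly to
evaluate. If $f$ is defined on a larger domain, $\cX$ is taken to contain a global
minimiser. BO fits a Gaussian process (GP) to past evaluations and uses it to
choose the next one. When $D$ is large, the search can be moved to a latent region
$\cR_0\subset\R^d$, whose points are mapped into $\cX$ by the decoder of a VAE
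\cite{kingma,gomez}. The resulting method is called BO--VAE.

\paragraph{BO--VAE with sequential domain reduction.}
SDR \cite{sdr} confines the search to a box that follows the best point found and
contracts around it. Long, Cartis and Fink Shustin \cite{long} introduced it into
BO--VAE and reported numerical gains. Their main theorem,
``Fixed-representation BO--VAE'', bounds the expected simple regret after $n$
evaluations by
\begin{equation}\label{old}
  Cn^{-1/d}+\gap\;\le\;Cn^{-1/d}+L_f(\delta_\cM+\varepsilon_N^{\mathrm{cert}}).
\end{equation}
Here $\gap$ is the loss from searching only among decoded points, $\delta_\cM$ is
the distance from the data support to the minimisers, and
$\varepsilon_N^{\mathrm{cert}}$ is a high-probability reconstruction certificate
derived from \cite{mbacke}. The theorem assumes that SDR is disabled, that the GP
hyperparameters are fixed, and that EI is maximised exactly. It leaves open
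whether SDR can be used safely and whether it improves the rate. We answer both
questions.

\subsection{Related Work}

The rate in \eqref{old} comes from Bull \cite{bull}, who also showed that
$n^{-\nu/d}$ is the minimax rate on a ball of the reproducing kernel Hilbert space
(RKHS) of a Mat\'ern-$\nu$ kernel. Vazquez and Petit \cite{vp} proved that
fixed-prior EI attains this rate. Their result replaces $n^{-1/d}$ in \eqref{old}
by $n^{-5/(2d)}$, which cannot be improved uniformly over the ball. Wang et al.\
\cite{wang} and Liu \cite{liu} showed that EI can keep spending a positive
fraction of its evaluations far from an optimum it has already found.

Faster rates are known under local conditions. For GP sample paths that behave
quadratically at the optimum, de Freitas, Smola and Zoghi \cite{freitas} obtained
$\exp(-cn/(\log n)^{d/4})$ with a branch-and-bound method; see also
\cite{kawaguchi,tran}. Among localised methods, TREGO \cite{trego} combines EI
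with a trust region and a sufficient-decrease test, McLeod, Osborne and Roberts
\cite{mcleod} switch from BO to a local solver, and \cite{wu,rohr} give polynomial
rates for methods based on GP gradient estimates. Superlinear convergence of
purpose-built interpolation methods is classical \cite{brent}. We know of no
earlier doubly exponential rate for Mat\'ern EI on a reduced domain. The
difficulty is that EI takes no Newton steps and does not control the geometry of
its interpolation points, while SDR contracts without testing for progress.

Several of our tools are borrowed. The EI inequalities are variants of those in
\cite{bull}. The determinant identity for counting informative queries is from
\cite{srinivas}, and its use with a low-rank splitting is as in \cite{vakili}. Liu
\cite{liu} combines local polynomial approximation with a comparison between
earlier and later queries for GP-UCB, and our Lemma~\ref{lem:two} makes a
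comparison of that kind. The lower bounds use a resisting oracle \cite{ny};
compare the $\log\log(1/\varepsilon)$ bound for second-order methods in
\cite{arjevani}. Genericity through Alexandrov's theorem is a known argument
\cite{bdl}, and our certificate uses the usual small-ball argument of support
estimation \cite{cuevas}.

\paragraph{Our aims and contributions.}
\begin{enumerate}
\item We prove a doubly exponential rate for BO--VAE with the SDR update of
\cite{long}, for every update period and for generic objectives. The worst-case
rate is retained. A safeguarded update gives an exponential rate when the
minimisers are not isolated (Theorem~\ref{thm:main}).
\item We prove that the doubly exponential order is optimal and that EI does not
attain it without SDR (Theorem~\ref{thm:lower}).
\item We replace $\varepsilon_N^{\mathrm{cert}}$, which stays bounded away from
zero (Proposition~\ref{prop:old}), by a consistent certificate. For smooth ambient
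objectives with quadratic growth, we also show that a small representation gap can
be removed at the doubly exponential rate (Corollary~\ref{cor:ambient}).
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} states the
algorithm and the results, and Section~\ref{sec:disc} discusses their scope. All
proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Norms on $\R^d$ are Euclidean, $B(c,u)$ is a closed ball, and $\Phi$ is the
standard normal distribution function.

\subsection{Variational Autoencoders}

Let $r:\R^d\to\cX$ be the continuous decoder mean of a pretrained VAE, and let
$\cR_0$ be compact with nonempty interior. Put
\[
  g=f\circ r,\qquad g^\star=\min_{\cR_0}g,\qquad
  S=\operatorname*{arg\,min}_{\cR_0}g,\qquad \gap=g^\star-f^\star.
\]
After queries $z_1,\dots,z_t$, let $\tau_t=\min_{i\le t}g(z_i)$. The
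\emph{incumbent} is the earliest query with this value. The latent error and the
ambient simple regret are
\[
  E_t=\tau_t-g^\star,\qquad \Reg_t=\tau_t-f^\star=E_t+\gap.
\]

\subsection{Bayesian Optimisation}

Fix a Mat\'ern-$5/2$ correlation kernel $k$ on $\R^d$, with RKHS $\cH$ and
sections $k_z=k(\cdot,z)$. Its spectral density is comparable to
$(1+\|\omega\|)^{-5-d}$, so $\cH$ is the Sobolev space $H^{(5+d)/2}(\R^d)$ with an
equivalent norm. A function on $\cR_0$ is identified with its minimum-norm
extension. Let $m_t$ and $s_t$ be the posterior mean and standard deviation of the
GP after $t$ exact observations. Then
\[
  \EI_t(z)=\mathbb E\,\bigl(\tau_t-m_t(z)+s_t(z)U\bigr)_+,\qquad
  U\sim\mathcal N(0,1).
\]

\subsection{Sequential Domain Reduction}

Whenever SDR is used, we take $\cR_0=[0,1]^d$, as in the implementation of
\cite{long}. The parameters are $\gamma_o,\gamma_p>0$, a zoom factor
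$0<\zeta<\min\{1,\gamma_o+\gamma_p\}$, and a minimum side $w_{\min}\in[0,1]$. These
ranges include those given in \cite{long}.

Let $c_j$ be the incumbent at the $j$th update, let $c_0\in\cR_0$ be arbitrary,
and put $w_{0,i}=1$ and $\theta_{0,i}=0$. With the convention $0/0=0$, the
\emph{standard update} computes, for each coordinate $i$,
\begin{equation}\label{sdr}
\begin{aligned}
  \theta_{j,i}&=2(c_{j,i}-c_{j-1,i})/w_{j-1,i},&
  o_{j,i}&=\operatorname{sgn}(\theta_{j,i}\theta_{j-1,i})
           \,|\theta_{j,i}\theta_{j-1,i}|^{1/2},\\
  \gamma_{j,i}&=\tfrac12[\gamma_p(1+o_{j,i})+\gamma_o(1-o_{j,i})],&
  \lambda_{j,i}&=\zeta+|\theta_{j,i}|(\gamma_{j,i}-\zeta),
\end{aligned}
\end{equation}
and sets $w_{j,i}=\min\{1,\max\{w_{\min},\lambda_{j,i}w_{j-1,i}\}\}$. The box
$\cW_j$ has sides $w_{j,i}$. It is centred at $c_j$ and then shifted by the least
amount that places it in $\cR_0$. In particular,
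\begin{equation}\label{contain}
  \cW_j\supseteq\cR_0\cap B\bigl(c_j,\tfrac12\min_i w_{j,i}\bigr).
\end{equation}

For non-isolated minimisers we use a \emph{guarded update}, with arbitrary fixed
$0<\underline\lambda\le\overline\lambda<1$ and $0<\chi\le1$. It multiplies
$w_{j-1,i}$ by the projection of $\lambda_{j,i}$ onto
$[\underline\lambda,\overline\lambda]$. Any side shorter than $\chi$ times the
longest is then raised to that value. There is no minimum side, and the box is
positioned as before.

\section{VAE-Based Latent-Space BO with SDR: Algorithm and Analysis}
\label{sec:main}

\subsection{BO--VAE with SDR and a Fixed Pretrained VAE}

Algorithm~\ref{alg} searches all of $\cR_0$ until $b$ evaluations have been made.
It then updates the box at the times $t_j=b+(j-1)K$, $j\ge1$. The choice $b=n$,
$\xi=0$ gives the method behind \eqref{old}, and $b=n_0+K$ gives the update
schedule of \cite[Algorithm~1]{long}.

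\begin{algorithm}[h]
\caption{BO--VAE with SDR and mean decoding}\label{alg}
\begin{algorithmic}[1]
\Require Distinct points $z_1,\dots,z_{n_0}\in\cR_0$; burn-in $b$ and budget $n$,
with $1\le n_0\le b\le n$; period $K\ge1$; tolerance $\xi\ge0$.
\State Evaluate $g=f\circ r$ at the initial points.
\For{$t=n_0,\dots,n-1$}
  \State Fit the GP to all $t$ observations. If $t=t_j$, compute $\cW_j$.
  \State Set $\cR_t=\cR_0$ if $t<b$, and $\cR_t=\cW_j$ if $t_j\le t<t_{j+1}$.
  \State Choose $z_{t+1}\in\cR_t$ with
         $\EI_t(z_{t+1})\ge\max_{\cR_t}\EI_t-\xi$, and evaluate $g(z_{t+1})$.
\EndFor
\State \Return the decoded incumbent.
\end{algorithmic}
\end{algorithm}

\subsection{A Fixed-Representation Convergence Analysis}

\begin{assumption}[Surrogate]\label{ass:gp}
We have $\|g\|_\cH\le B_g$, and observations are exact. The GP has a
Mat\'ern-$5/2$ covariance. At each step, its scale and length-scales are chosen,
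by any rule, from a fixed compact subset of $(0,\infty)^{d+1}$. Its mean is either
zero or, as in \cite{bull}, an unknown constant with a flat prior.
\end{assumption}

\begin{assumption}[Certificate]\label{ass:cert}
The points $X_1,\dots,X_N$ are independent draws from a measure $\mu$ with compact
support $\cM\subseteq\cX$. For some $c_\mu,m,\rho_0>0$, we have
$\mu(B(x,\rho))\ge c_\mu\rho^m$ whenever $x\in\cM$ and $0<\rho\le\rho_0$.
\end{assumption}

Both assumptions are weaker than their counterparts in \cite{long}. In particular,
nothing is required of the encoder, and the $X_i$ may have been used to train the
VAE. Let $\delta_\cM$ be the distance from $\cM$ to the minimisers of \eqref{P}.
For $\eta\in(0,1)$, define
\[
  \rho_N=\Bigl(\frac{\log(1/\eta)}{c_\mu N}\Bigr)^{1/m},\qquad
  \varepsilon_N=\max_{i\le N}\dist\bigl(X_i,r(\cR_0)\bigr)+\rho_N.
\]
Any codes $\hat z_i\in\cR_0$ give computable upper bounds $\|X_i-r(\hat z_i)\|$
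for these distances. The fast rates use the quadratic growth condition
\begin{equation}\label{QG}
  g(z)-g^\star\ge\kappa\dist(z,S)^2\quad\text{for all }z\in\cR_0,
  \text{ with some }\kappa>0. \tag{QG}
\end{equation}
By compactness, it suffices to check \eqref{QG} near $S$. It allows other local
minima and minimisers on the boundary.

\begin{theorem}[Fixed-representation BO--VAE with SDR]\label{thm:main}
Under Assumption~\ref{ass:gp}, every run of Algorithm~\ref{alg} has the following
properties.
\begin{enumerate}
\item[(i)] With either update, $\Reg_n\le\gap+C\xi+Cb^{-5/(2d)}$.
\item[(ii)] Suppose that \eqref{QG} holds and that $S$ is a single point. With the
standard update and any $n\ge b\ge b_0$,
\begin{equation}\label{main}
  \Reg_n\le\gap+C\xi+
  C\exp\Bigl(-\min\bigl\{e^{(n-b-2K)/\Lambda_d},\,w_{\min}^{-1/4}\bigr\}\Bigr),
\end{equation}
where $0^{-1/4}=\infty$ and
\[
  \Lambda_d=408(d+1)(d+2)+\frac{4K}{\log(2/(1+\zeta))}.
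\]
\item[(iii)] Suppose that \eqref{QG} holds, with $S$ arbitrary. With the guarded
update, $K\ge2$ and any $n\ge b\ge b_0$,
\[
  \Reg_n\le\gap+C\xi+C\,\overline\lambda^{\,9(n-b)/(4K)}.
\]
\item[(iv)] If Assumption~\ref{ass:cert} holds and $\rho_N\le\rho_0$, then with
probability at least $1-\eta$ over the $X_i$, simultaneously for all decoders,
\[
  \gap\le L_f(\delta_\cM+\varepsilon_N).
\]
\end{enumerate}
In (i), $C$ depends only on $d$, $\cR_0$, $n_0$, $k$, $B_g$ and the hyperparameter
set. In (ii) and (iii), $C$ and $b_0$ may also depend on $\kappa$, $K$ and the SDR
parameters other than $w_{\min}$.
\end{theorem}

Part (i) is the rate of \cite{vp}, which we prove in the form needed here. Parts
(ii) and (iii) are the main new results. By (ii), a small latent error
$\varepsilon$ is reached within
\begin{equation}\label{cost}
  \Lambda_d\log\log(1/\varepsilon)+O(1)
\end{equation}
evaluations, provided that $\xi$ and $w_{\min}$ are at most small multiples of
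$\varepsilon$ and $\log^{-4}(1/\varepsilon)$, respectively. The coefficient
$\Lambda_d$ is quadratic in $d$ and does not depend on $f$, $D$, the VAE or the
prior. The box shrinks only geometrically, so the error is eventually far below
every power of its width when $w_{\min}=0$.

The threshold $b_0$ need not be known, and the hypothesis of (ii) is generic.

\begin{corollary}[Worst-case and generic rates from one schedule]
\label{cor:generic}
Use the standard update with $b=\lceil n/2\rceil$ and $\xi=w_{\min}=0$. For every
$g\in\cH$, we have $E_n=O(n^{-5/(2d)})$. For every $g\in\cH$ and Lebesgue-almost
every $v\in\R^d$, the latent objective $g-\langle v,\cdot\rangle$ satisfies the
hypothesis of (ii). For any objective satisfying that hypothesis,
\[
  E_n\le\exp\bigl(-e^{n/(3\Lambda_d)}\bigr)\quad\text{for all large }n.
\]
\end{corollary}

The proof of (ii) uses the burn-in only to obtain one sufficiently good point.
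Such a point can also start a search in the ambient space.

\begin{corollary}[Removing a small representation gap]\label{cor:ambient}
Let $\cX=[0,1]^D$. Suppose that $g$ satisfies Assumption~\ref{ass:gp}, and that
$f$ satisfies Assumption~\ref{ass:gp} and \eqref{QG} on $\cX$ with a unique
minimiser. Take $\xi=w_{\min}=0$. Run Algorithm~\ref{alg} with budget and burn-in
$n_1$. Then run it on $\cX$ with the identity decoder, the standard update,
$b=n_0=1$, and the returned point as initial design. There is $\Delta_0>0$,
independent of the VAE, such that if $\gap\le\Delta_0$ and $n_1$ is a large enough
constant, then the ambient regret after $n'$ further evaluations is at most
$C\exp(-e^{(n'-2K)/\Lambda_D})$.
\end{corollary}

\subsection{Optimality and the Effect of SDR}

Let $\cR_0=[0,1]^d$ have centre $\bar c$, and put $g_0(z)=\|z-\bar c\|^2$ on
$\cR_0$. Let $\mathcal G$ consist of the functions with
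$\|g\|_\cH\le\|g_0\|_\cH+1$ that have a unique minimiser and satisfy \eqref{QG}
with $\kappa=1/2$. The bound \eqref{main} is uniform over $\mathcal G$.

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold with constants independent of $n$.
\begin{enumerate}
\item[(i)] Every deterministic algorithm that accesses $g$ through its values has
$\sup_{g\in\mathcal G}E_n\ge\exp(-C\,2^{n/d})$.
\item[(ii)] Consider Algorithm~\ref{alg} with $b=n$ and $\xi=0$, a fixed initial
design, and a surrogate as in Assumption~\ref{ass:gp}. If hyperparameters and ties
are determined by the observed data, then
$\sup_{g\in\mathcal G}E_n\ge\exp(-Cn^{5/d})$.
\end{enumerate}
\end{theorem}

For fixed $d$, the order in \eqref{cost} is therefore optimal among guarantees
that hold on every run. Without SDR, the worst-case cost on $\mathcal G$ is
$\Omega(\log^{d/5}(1/\varepsilon))$, which is exponentially larger.

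We finish by comparing the two certificates.

\begin{proposition}[A floor for the PAC--Bayes certificate]\label{prop:old}
For every VAE satisfying the assumptions of \cite{long} and every sample,
\[
  \varepsilon_N^{\mathrm{cert}}\ge\frac1{2N^2}\sum_{i,j=1}^N\|X_i-X_j\|.
\]
\end{proposition}

Unless $\mu$ is a point mass, the right-hand side has a positive limit almost
surely. In contrast, the sample is almost surely dense in $\cM$, so
$\varepsilon_N\to\sup_{x\in\cM}\dist(x,r(\cR_0))$. This limit is at most
$\varepsilon_N^{\mathrm{cert}}$ on the certificate event of \cite{long}, by the
uniform reconstruction lemma proved there. If the decoder covers $\cM$, then
$\varepsilon_N=O(N^{-1/m})$.

\section{Discussion and Conclusions}\label{sec:disc}

After a sufficient burn-in, SDR keeps the minimiser in its box and makes EI
converge doubly exponentially. The reason is that the Mat\'ern-$5/2$ prior on a
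ball of radius $u$ is a random quadratic up to an error of order $u^{5/2}$. This
error is smaller than the growth $u^2$ of the objective, so a small box leaves EI
few directions worth exploring.

The analysis has limits. The burn-in $b_0$ depends on $B_g$ and $\kappa$, and our
bound on it grows at least exponentially with $d$. We have not optimised the
constants, and the results assume exact arithmetic and no nugget. The coefficient
of $\log\log(1/\varepsilon)$ is located only between orders $d$ and $d^2$. As in
\cite{long}, evaluating the certificate requires $c_\mu$ and $m$, and $\delta_\cM$
is not observable. Decoder sampling and VAE retraining are not covered.

\appendix

\section{Proofs for the Convergence Analysis}

Constants have the dependences stated in Theorem~\ref{thm:main}, and $C$ may
change from line to line. Put
\[
  Q=\tfrac12(d+1)(d+2),\qquad J=24Q,\qquad
  p_t(z)=\dist_\cH\bigl(k_z,\operatorname{span}\{k_{z_1},\dots,k_{z_t}\}\bigr)\le1.
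\]

\subsection{Estimates for Expected Improvement}

\begin{lemma}\label{lem:ei}
There is $A\ge1$ such that, on $\cR_0$ and for every design,
\begin{equation}\label{cal}
  |g-m_t|\le As_t,\qquad A^{-1}p_t\le s_t\le Ap_t.
\end{equation}
With $c_A=\Phi(-A)$, $I=\tau_t-g(z)$ and $s=s_t(z)$, we have
\begin{gather}
  \max\{I-As,\;c_AI_+\}\le\EI_t(z)\le I_++(A+1)s,\label{ei}\\
  \EI_t(z)\le s\exp\bigl(-I^2/(8s^2)\bigr)\quad\text{if }-I\ge2As>0.\label{tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $\sigma$ and $\ell$ be the current scale and length-scales, with correlation
kernel $k^\ell$, norm $\|\cdot\|_\ell$ and corresponding distance $p_t^\ell$. The
spectral densities are uniformly comparable over the hyperparameter set. Hence so
are the norms, and so are the functions
$p_t^\ell(z)=\sup\{h(z):\|h\|_\ell\le1,\ h(z_1)=\dots=h(z_t)=0\}$.

The kriging formulas give $m_t(z)=\sum_i a_ig(z_i)$ and
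$s_t(z)=\sigma\|k^\ell_z-\sum_i a_ik^\ell_{z_i}\|_\ell$. The weights minimise this
norm, subject to $\sum_i a_i=1$ when the mean is unknown. Cauchy--Schwarz gives
$|g-m_t|\le\|g\|_\ell s_t/\sigma$. Also $s_t\ge\sigma p_t^\ell$, with equality for
a zero mean. For an unknown mean, choose $h_1\in C_c^\infty$ equal to one on
$\cR_0$. The unconstrained weights satisfy
$|1-\sum_i a_i|\le\|h_1\|_\ell\,p_t^\ell(z)$. Adding this defect to $a_1$ shows
that $s_t\le\sigma(1+\|h_1\|_\ell)p_t^\ell$. This proves \eqref{cal}.

It follows that
\[
  \mathbb E(I+s(U-A))_+\le\EI_t(z)\le\mathbb E(I+s(U+A))_+.
\]
The lower bounds in \eqref{ei} come from Jensen's inequality and from the event
$\{U\ge A\}$. The upper bound uses $\mathbb EU_+\le1$. For \eqref{tail}, use
$\mathbb E(U-x)_+\le e^{-x^2/2}$ with $x=-I/(2s)$.
\end{proof}

If $E_n\le4\xi/c_A$, parts (i)--(iii) of Theorem~\ref{thm:main} are immediate.
\emph{Until those parts are proved, we assume that $E_n>4\xi/c_A$.} Since $E_t$ is
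nonincreasing, $\xi\le c_AE_t/4$ for all $t\le n$. Applying \eqref{ei} at a
minimiser then gives
\begin{equation}\label{choice}
  \EI_t(z_{t+1})\ge\tfrac34c_AE_t\qquad\text{whenever }\cR_t\cap S\ne\varnothing.
\end{equation}

\subsection{Local Approximation and the Burn-in}

\begin{lemma}\label{lem:taylor}
There is $C_k\ge1$ such that each $c\in\R^d$ has a subspace $V_c\subset\cH$ of
dimension at most $Q$ with $\dist_\cH(k_z,V_c)\le C_k\|z-c\|^{5/2}$ for all $z$.
\end{lemma}

\begin{proof}
The map $k_z\mapsto e^{\mathrm i\langle\omega,z\rangle}$ identifies $\cH$
isometrically with the Hermitian-symmetric functions in $L^2$ of the spectral
measure. Let $V_c$ be the real span of
$(\mathrm i\omega)^\alpha e^{\mathrm i\langle\omega,c\rangle}$, $|\alpha|\le2$.
These functions are square integrable. For real $x$,
$|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min\{|x|^3,x^2\}$. With $u=\|z-c\|$, the
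squared distance is therefore at most
\[
  C\int_0^\infty\min\{(u\rho)^6,(u\rho)^4\}\,\rho^{-6}\,d\rho=2Cu^5.\qedhere
\]
\end{proof}

\begin{lemma}[Burn-in, after \cite{vp}]\label{lem:burn}
We have $E_b\le Cb^{-5/(2d)}$.
\end{lemma}

\begin{proof}
For each integer $R\ge1$, some subspace of dimension at most $R$ approximates all
$k_z$, $z\in\cR_0$, within $CR^{-5/(2d)}$. For $R<Q$, take the zero subspace.
Otherwise, cover $\cR_0$ by $\lfloor R/Q\rfloor$ balls of radius $CR^{-1/d}$ and
apply Lemma~\ref{lem:taylor} at their centres.

Let $G$ be the Gram matrix of any $T$ queries. Projection onto this subspace and
its complement gives $G=G_1+G_2$, with both terms positive semidefinite,
$\operatorname{rank}G_1\le R$ and $\operatorname{tr}G_2\le CTR^{-5/d}$. By Weyl's
inequality, the $2R$th largest eigenvalue of $G$ is at most
$\operatorname{tr}G_2/R$. The largest is at most $T$. So the $i$th is at most
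$CTi^{-1-5/d}$, and $T!\ge(T/e)^T$ gives $\det G\le(CT^{-5/d})^T$. By
Gram--Schmidt, $\det G$ is at least the product of $p_t(z_{t+1})^2$ over these
queries. Hence, among any $T$ queries, one satisfies
\begin{equation}\label{small}
  p_t(z_{t+1})\le CT^{-5/(2d)}.
\end{equation}

Take $T=\lfloor(b-n_0)/2\rfloor$. We may assume $T\ge1$, since $E_t\le2B_g$. At
least $T$ of the steps $n_0\le t<b$ satisfy \eqref{small}. We have
$(\tau_t-g(z_{t+1}))_+=E_t-E_{t+1}$, so \eqref{cal}, \eqref{ei} and \eqref{choice}
give, at each of those steps,
\[
  E_{t+1}\le(1-\tfrac34c_A)E_t+CT^{-5/(2d)}.
\]
The other steps do not increase the error. Thus
$E_b\le2B_g(1-\frac34c_A)^T+CT^{-5/(2d)}$.
\end{proof}

\subsection{Informative Queries}

Fix a ball of radius $u\le1$ and put $a=C_ku^{5/2}$. For a list $Y$ of points, let
$v_Y$ be the posterior standard deviation of a centred GP with covariance $k$,
observed at $Y$ with independent noise of variance $a^2$. This noise is used only
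in the analysis. Adding points to $Y$ cannot increase $v_Y$. The rank-one update
formula and Cauchy--Schwarz for the posterior covariance give
\begin{equation}\label{update}
  v_{(Y,y)}(z)^2\ge v_Y(z)^2\,\frac{a^2}{a^2+v_Y(y)^2}.
\end{equation}
Write $v_t=v_Y$ when $Y$ lists those of $z_1,\dots,z_t$ that lie in the ball. Then
$p_t\le v_t$. We call $z_{t+1}$ \emph{informative} for the ball if it lies in the
ball and
\[
  v_t(z_{t+1})>au^{-1/8}=C_ku^{19/8}.
\]

\begin{lemma}[Few queries are informative]\label{lem:count}
If $u<\bar u:=2^{-24}/25$, fewer than $J$ queries are informative for a given ball
of radius $u$.
\end{lemma}

\begin{proof}
Suppose that $y_1,\dots,y_J$ are informative, listed in order of time, with Gram
matrix $G$. Successive Schur complements and the monotonicity of $v_Y$ give
\[
  \det(\mathrm{Id}+a^{-2}G)
  =\prod_{i=1}^J\bigl(1+a^{-2}v_{(y_1,\dots,y_{i-1})}(y_i)^2\bigr)
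  >u^{-J/4}=u^{-6Q}.
\]
By Lemma~\ref{lem:taylor}, $G=G_1+G_2$ with positive semidefinite terms,
$\operatorname{rank}G_1\le Q$, $\operatorname{tr}G_1\le J$ and
$\operatorname{tr}G_2\le Ja^2$. Using the arithmetic--geometric mean inequality on
their eigenvalues,
\begin{align*}
  \det(\mathrm{Id}+a^{-2}G)
  &\le\det(\mathrm{Id}+a^{-2}G_1)\det(\mathrm{Id}+a^{-2}G_2)\\
  &\le(1+24a^{-2})^Q\,2^J\le(25\cdot2^{24}u^{-5})^Q.
\end{align*}
The two bounds force $u>\bar u$.
\end{proof}

One uninformative query only guarantees a contraction of the error by a constant
factor, up to a small remainder. Two in succession leave only a remainder.

\begin{lemma}[Two uninformative queries]\label{lem:two}
Let $t\ge n_0$. Suppose that $z_{t+1}$ and $z_{t+2}$ lie in a ball of radius
$u\le1$ and that neither is informative for it. Suppose also that $\cR_{t+1}$
meets $S$, and that either $z_{t+2}\in\cR_t$ or $g(z_{t+2})\ge\tau_{t+1}$. Then
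$E_{t+1}\le C_1u^{9/4}$, where $C_1$ depends only on $A$ and $C_k$.
\end{lemma}

\begin{proof}
By \eqref{update},
\[
  v_t(z_{t+2})^2\le v_{t+1}(z_{t+2})^2\bigl(1+a^{-2}v_t(z_{t+1})^2\bigr)
  \le2a^2u^{-1/2}.
\]
Hence $s_t(z_{t+1})$, $s_t(z_{t+2})$ and $s_{t+1}(z_{t+2})$ are all at most
$\bar s=2AC_ku^{9/4}$. If $z_{t+2}\in\cR_t$, it was a candidate one step earlier,
so \eqref{ei} gives
\[
  \tau_t-g(z_{t+2})-A\bar s\le\EI_t(z_{t+2})\le\EI_t(z_{t+1})+\xi
  \le\tau_t-\tau_{t+1}+(A+1)\bar s+\xi.
\]
Under either alternative, then, $(\tau_{t+1}-g(z_{t+2}))_+\le(2A+1)\bar s+\xi$.
Now \eqref{choice} and \eqref{ei} at time $t+1$ give
\[
  \tfrac34c_AE_{t+1}\le\EI_{t+1}(z_{t+2})\le(3A+2)\bar s+\xi.
\]
Since $\xi\le c_AE_{t+1}/4$, we obtain $E_{t+1}\le2(3A+2)\bar s/c_A$.
\end{proof}

\subsection{Convergence inside a Small Region}

\begin{proposition}\label{prop:local}
Let \eqref{QG} hold with $S=\{z^\star\}$. There is $L_0$ with the following
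property. Suppose that $L\ge L_0$, $T\ge816Q\log L$, $n_0\le t'\le n-T$, and
\begin{equation}\label{sandwich}
  \{z\in\cR_0:g(z)\le\tau_t\}\subseteq\cR_t\subseteq B(z^\star,L^{-3})
  \qquad(t'\le t<t'+T).
\end{equation}
Then $E_{t'+T}\le e^{-L}$.
\end{proposition}

\begin{proof}
Suppose instead that $E_t>e^{-L}$ for all $t\le t'+T$. Define
\[
  u_0=L^{-3},\qquad u_{i+1}=u_i^{17/16},\qquad P=\lfloor17\log L\rfloor.
\]
Since $17\log(17/16)>1$, for large $L$ we have $\kappa u_P^2/2\le e^{-L}$ and
$u_0<\bar u$. Let the \emph{level} $i(t)$ be the least $i\ge0$ with
$E_t>\kappa u_{i+1}^2/2$. It is nondecreasing and takes values in
$\{0,\dots,P-1\}$. Call a query \emph{marked} if it is informative for some
$B(z^\star,u_l)$ with $0\le l<P$. By Lemma~\ref{lem:count}, at most $P(J-1)$
queries are marked.

\emph{Step 1: if $t'\le t<t'+T$ and $z_{t+1}\notin B(z^\star,u_{i(t)})$, then
$z_{t+1}$ is marked.}
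Write $i=i(t)$ and $z=z_{t+1}$. By \eqref{sandwich}, there is $0\le l<i$ with
$u_{l+1}<\|z-z^\star\|\le u_l$. Minimality of $i$ gives
$E_t\le\kappa u_i^2/2\le\kappa u_{l+1}^2/2$. By \eqref{QG},
\[
  \Delta:=g(z)-\tau_t\ge\kappa u_{l+1}^2/2=\kappa u_l^{17/8}/2.
\]
Put $s=s_t(z)\le A$. By \eqref{choice} and \eqref{ei}, $s>0$. Either
$\Delta<2As$, or \eqref{choice} and \eqref{tail} give
\[
  \tfrac34c_Ae^{-L}\le A\exp\bigl(-\Delta^2/(8s^2)\bigr).
\]
For large $L$, both cases imply $\Delta\le4\sqrt L\,s$. Therefore
\[
  p_t(z)\ge\frac{\kappa u_l^{17/8}}{8A\sqrt L}>C_ku_l^{19/8}.
\]
The last inequality holds for large $L$, uniformly in $l$, because
$u_l^{1/4}\le L^{-3/4}$. As $v_t\ge p_t$, the query is informative for
$B(z^\star,u_l)$.

\emph{Step 2: some pair of queries is uninformative at its own level.}
Since $T\ge2PJ$, the window contains $PJ$ disjoint pairs $(z_{t+1},z_{t+2})$. At
most $P(J-1)$ of them contain a marked query, and at most $P-1$ have
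$i(t+1)>i(t)$. So some pair has no marked query and has $i(t)=i(t+1)=i$. By Step~1,
both of its queries lie in $B(z^\star,u_i)$, and neither is informative for this
ball. The first inclusion in \eqref{sandwich} supplies the other hypotheses of
Lemma~\ref{lem:two}. Hence
\[
  \kappa u_i^{17/8}/2<E_{t+1}\le C_1u_i^{9/4}.
\]
Since $u_i^{1/8}\le L^{-3/8}$, this is impossible for large $L$.
\end{proof}

\subsection{SDR Does Not Lose the Minimiser}

The next proof shows by induction that the error falls fast enough to keep the
minimiser inside the contracting box.

\begin{proposition}\label{prop:capture}
Let \eqref{QG} hold with $S=\{z^\star\}$, and use the standard update. There are
$\varepsilon_0>0$ and $C$, independent of $b$, $w_{\min}$ and the first $b$
queries, such that $E_b\le\varepsilon_0$ implies
\[
  E_n\le C\exp\bigl(-\min\{e^{(n-b-2K)/\Lambda_d},w_{\min}^{-1/4}\}\bigr).
\]
\end{proposition}

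\begin{proof}
Set
\[
  \lambda_-=\min\{\zeta/2,\gamma_o+\gamma_p-\zeta\},\qquad
  \lambda_+=\frac{1+\zeta}2,\qquad
  \bar\theta=\frac{\min\{\zeta,1-\zeta\}}{2(1+\gamma_o+\gamma_p)}\le\frac14,
\]
and $\underline w_j=\max\{w_{\min},\lambda_-^j\}$. We consider only updates that
are performed, so $t_j<n$. Call update $j$ \emph{safe} if
\[
  \sqrt{E_{t_j}/\kappa}\le\bar\theta\,\underline w_j/4.
\]

\emph{Step 1: safe updates contract geometrically.}
Suppose that updates $1,\dots,j$ are safe. We claim that
\begin{equation}\label{sides}
  \underline w_l\le w_{l,i}\le\max\{w_{\min},\lambda_+^{l-1}\}
  \qquad(1\le l\le j,\ 1\le i\le d).
\end{equation}
At the first update, $o_{1,i}=0$ and $|\theta_{1,i}|\le2$. So $\lambda_{1,i}$ lies
between $\zeta$ and $\gamma_o+\gamma_p-\zeta$, and \eqref{sides} holds for $l=1$.

For $l\ge2$, \eqref{QG} places both $c_{l-1}$ and $c_l$ within
$\sqrt{E_{t_{l-1}}/\kappa}$ of $z^\star$. Safety and \eqref{sides} at $l-1$ give
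$|\theta_{l,i}|\le\bar\theta$. Since $|\theta_{l-1,i}|\le2$, we have
$|o_{l,i}|\le1$, so $\gamma_{l,i}$ lies between $\gamma_o$ and $\gamma_p$. By the
choice of $\bar\theta$, $\lambda_{l,i}\in[\lambda_-,\lambda_+]$. This proves
\eqref{sides} at $l$.

For $t\ge t_j$, the set $\{z\in\cR_0:g(z)\le\tau_t\}$ lies within
$2\sqrt{E_{t_j}/\kappa}\le\underline w_j/2$ of $c_j$. By \eqref{contain}, it is
contained in $\cW_j$. In particular $z^\star\in\cW_j$, and so
\begin{equation}\label{inside}
  \cW_j\subseteq B\bigl(z^\star,\sqrt d\max\{w_{\min},\lambda_+^{j-1}\}\bigr).
\end{equation}

\emph{Step 2: safe updates give high accuracy.}
Enlarge $L_0$ so that $L_0\ge\max\{e,\sqrt d\}$. For $L\ge L_0$, put
\[
  M_1=\Bigl\lceil\frac{4\log L}{\log(1/\lambda_+)}\Bigr\rceil,\qquad
  M(L)=M_1+\Bigl\lceil\frac{816Q\log L}{K}\Bigr\rceil
  \le\frac{\Lambda_d}K\log L+2.
\]
Suppose that $w_{\min}\le L^{-4}$, that $b+KM(L)\le n$, and that updates
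$1,\dots,M(L)$ are safe. For $M_1<j\le M(L)$, the radius in \eqref{inside} is at
most $\sqrt d\,L^{-4}\le L^{-3}$. Thus \eqref{sandwich} holds for at least
$816Q\log L$ consecutive steps, and Proposition~\ref{prop:local} gives
\begin{equation}\label{reach}
  E_{b+KM(L)}\le e^{-L}.
\end{equation}

\emph{Step 3: every update is safe.}
Define
\[
  q=\max\Bigl\{4,\frac{\Lambda_d}K\log\frac1{\lambda_-}\Bigr\},\qquad
  F(L)=\kappa\bigl(\bar\theta\lambda_-^3L^{-q}/4\bigr)^2.
\]
Choose $L_1\ge L_0$ such that $e^{-L}\le F(L)$ for all $L\ge L_1$, and put
$\varepsilon_0=F(L_1)$.

Assume that $E_b\le\varepsilon_0$ and that all updates before $j$ are safe. Let
\[
  L=\min\{e^{(j-3)K/\Lambda_d},\,w_{\min}^{-1/4}\}.
\]
Whichever term attains the minimum,
$\underline w_j\ge\lambda_-^3\max\{L,1\}^{-q}$. So update $j$ is safe provided
that $E_{t_j}\le F(\max\{L,1\})$. If $L<L_1$, this follows from
$E_{t_j}\le E_b\le F(L_1)$. If $L\ge L_1$, then $M(L)\le j-1$, and hence
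$b+KM(L)\le t_j$. In that case \eqref{reach} gives $E_{t_j}\le e^{-L}\le F(L)$.
This completes the induction.

Finally, take $L=\min\{e^{(n-b-2K)/\Lambda_d},w_{\min}^{-1/4}\}$. If $L\ge L_1$,
then $b+KM(L)\le n$, and \eqref{reach} gives $E_n\le e^{-L}$. Otherwise,
$E_n\le\varepsilon_0\le\varepsilon_0e^{L_1}e^{-L}$.
\end{proof}

\begin{proposition}\label{prop:guard}
Let \eqref{QG} hold, and use the guarded update with $K\ge2$. There are
$\varepsilon_0>0$ and $C$, independent of $b$, such that $E_b\le\varepsilon_0$
implies $E_n\le C\,\overline\lambda^{\,9(n-b)/(4K)}$.
\end{proposition}

\begin{proof}
Let $w_j$ be the longest side of $\cW_j$. Then
$\underline\lambda w_{j-1}\le w_j\le\overline\lambda w_{j-1}$, and every side is
at least $\chi w_j$. Call update $j$ \emph{good} if
$E_{t_j}\le\kappa(\chi w_j/2)^2$. By \eqref{QG} and \eqref{contain}, the box of a
good update meets $S$.

Put $C_2=J\sqrt d\,\underline\lambda^{-J}$. Choose $j_0>J$ such that, for all
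$0<w\le\overline\lambda^{j_0}$,
\[
  C_2w<\bar u,\qquad C_1(C_2w)^{9/4}\le\kappa(\chi w/2)^2.
\]
Set $\varepsilon_0=\kappa(\chi\underline\lambda^{j_0}/2)^2$. If
$E_b\le\varepsilon_0$, all updates $j\le j_0$ are good.

Let $j>j_0$, and suppose that all earlier updates are good. The incumbent
$c_{l+1}$ is either $c_l$ or a point queried in $\cW_l$. It therefore lies in
$\cW_l\cap\cW_{l+1}$. Summing diameters shows that $\cW_{j-J},\dots,\cW_{j-1}$ all
lie in $B(c_j,C_2w_j)$. By Lemma~\ref{lem:count}, at least one of these $J$ stages
contains no query that is informative for this ball. The first two queries of that
stage are chosen from the same box, which meets $S$. Lemma~\ref{lem:two} gives
\[
  E_{t_j}\le C_1(C_2w_j)^{9/4},
\]
so update $j$ is good.

By induction, $E_{t_j}\le C\,\overline\lambda^{\,9j/4}$ for all $j>j_0$. The last
update has $j\ge(n-b)/K$, which proves the claim when $n-b>Kj_0$. Enlarging $C$
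covers the remaining $n$.
\end{proof}

\subsection{Proof of the Main Theorem and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\Reg_n=E_n+\gap$ and $E_n\le E_b$. Part (i) follows from
Lemma~\ref{lem:burn}. The same lemma gives $b_0$ such that $E_b\le\varepsilon_0$
for all $b\ge b_0$. Parts (ii) and (iii) then follow from
Propositions~\ref{prop:capture} and~\ref{prop:guard}.

For (iv), compactness gives $x_\cM\in\cM$ and a minimiser $x^\star$ of \eqref{P}
with $\|x_\cM-x^\star\|=\delta_\cM$. The probability that no $X_i$ lies in
$B(x_\cM,\rho_N)$ is at most $\exp(-Nc_\mu\rho_N^m)=\eta$. This event does not
involve the decoder. Outside it, the triangle inequality gives
$\dist(x^\star,r(\cR_0))\le\delta_\cM+\varepsilon_N$, and (iv) follows because $f$
is $L_f$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The two rates follow from parts (i) and (ii) of Theorem~\ref{thm:main}. Linear
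functions on $\cR_0$ have smooth compactly supported extensions, so
$g-\langle v,\cdot\rangle$ belongs to the RKHS.

The function $h(v)=\max_{z\in\cR_0}\{\langle v,z\rangle-g(z)\}$ is convex and
Lipschitz on $\R^d$. Alexandrov's theorem states that a finite convex function on
$\R^d$ has a second-order Taylor expansion at almost every point
\cite[Section~6.4]{eg}. At such a point $v$, with $z_v=\nabla h(v)$, there is
$C_v>0$ such that
\[
  h(v+y)\le h(v)+\langle z_v,y\rangle+C_v\|y\|^2
\]
for small $y$. Since $h$ is Lipschitz, enlarging $C_v$ makes this true for all
$y$. For $z\in\cR_0$, combine it with $h(v+y)\ge\langle v+y,z\rangle-g(z)$ and
take $y=(z-z_v)/(2C_v)$. This gives
\[
  g(z)-\langle v,z\rangle+h(v)\ge\|z-z_v\|^2/(4C_v).
\]
The left-hand side has minimum zero on $\cR_0$. So $z_v$ is the unique minimiser
and \eqref{QG} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ambient}]
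Let $\varepsilon_0$ be the threshold of Proposition~\ref{prop:capture} for $f$ in
dimension $D$, and put $\Delta_0=\varepsilon_0/2$. By Theorem~\ref{thm:main}(i),
the first run returns a point with regret at most $\varepsilon_0$ once $n_1$ is
large enough. Proposition~\ref{prop:capture} then applies to the second run.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Optimisation Error}

Fix a smooth function $\psi$ that equals one on $B(0,1/2)$ and is supported in the
open unit ball. By Sobolev scaling,
\begin{equation}\label{scale}
  \|\Psi((\cdot-c)/u)\|_\cH\le Cu^{-5/2}\|\Psi\|_\cH
  \qquad(\Psi\in\cH,\ 0<u\le1).
\end{equation}

\begin{lemma}[Moving the minimiser]\label{lem:move}
Suppose that $g(z)-\|z-c\|^2$ is constant on $B(c,u)\subseteq[0,1]^d$. Let $Y$ be
a finite set with at most $d$ points in the interior of this ball. Let
$0<\alpha\le1/4$ and $u'=\alpha u^2$. Then there are a point $c'$ and a smooth
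function $\varphi$ vanishing on $Y$ such that:
\begin{enumerate}
\item[(a)] $\|\varphi\|_\cH$ and $\sup\|\nabla^2\varphi\|$ are at most
$C_3\alpha\sqrt u$, where $C_3$ depends only on $d$ and $k$;
\item[(b)] $g(z)+\varphi(z)-\|z-c'\|^2$ is constant on $B(c',u')\subseteq B(c,u)$;
\item[(c)] the interior of $B(c',u')$ contains no point of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a hyperplane that meets the open ball and contains all points of $Y$ in it.
Write it as $\{z:\langle v,z-c\rangle+o=0\}$, with $\|v\|=1$ and $0\le o<u$. Put
\[
  \varphi(z)=-2u'\bigl(\langle v,z-c\rangle+o\bigr)\,\psi((z-c)/u),\qquad
  c'=c+u'v.
\]
Then $\varphi$ vanishes on $Y$. It equals $\alpha u^3\Psi((z-c)/u)$, where
$\Psi(y)=-2(\langle v,y\rangle+o/u)\psi(y)$ has uniformly bounded norm and
Hessian. This and \eqref{scale} give (a). Since $B(c',u')\subseteq B(c,u/2)$,
completing the square gives (b). The distance from $c'$ to the hyperplane is
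$u'+o\ge u'$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\alpha=\min\{1/4,1/(2C_3)\}$.

(i) Start with $g_0$, $c^{(0)}=\bar c$ and $u_0=1/2$. Suppose that
$g_j(z)-\|z-c^{(j)}\|^2$ is constant on $B(c^{(j)},u_j)$, and that the first $jd$
queries made on $g_j$ avoid the interior of this ball. Apply Lemma~\ref{lem:move}
with $Y$ equal to the first $(j+1)d$ queries made on $g_j$, and put
$g_{j+1}=g_j+\varphi$. The algorithm makes the same first $(j+1)d$ queries on
$g_{j+1}$, because the observed values agree. So the hypothesis holds at $j+1$,
with $c^{(j+1)}=c'$ and $u_{j+1}=\alpha u_j^2$.

Since $\sum_j\sqrt{u_j}\le2$, we have $\|g_j\|_\cH\le\|g_0\|_\cH+1$ and
$\nabla^2g_j\succeq\mathrm{Id}$ on $\cR_0$. The point $c^{(j)}$ is stationary.
Hence it is the unique minimiser, and $g_j\in\mathcal G$. For
$j=\lceil n/d\rceil$, the error on $g_j$ is at least $u_j^2/2$. As
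$\alpha u_j=(\alpha/2)^{2^j}$, this proves (i).

(ii) Consider the run on $g_0$, and let $n_0\le t<n$. By a volume comparison, some
$z\in\cR_0$ is at distance at least $\rho=n^{-1/d}/C\le1$ from $z_1,\dots,z_t$.
The function $\psi((\cdot-z)/\rho)$ vanishes at these points. So \eqref{scale} and
\eqref{cal} give $s:=s_t(z)\ge n^{-5/(2d)}/C$. Also
$\tau_t-m_t(z)\ge-2B_g-As$. Therefore
\[
  \EI_t(z_{t+1})\ge\EI_t(z)\ge s\,\Phi(-1-A-2B_g/s)\ge\exp(-Cn^{5/d}).
\]
For each $i\le t$, \eqref{ei} and \eqref{cal} also give
\[
  \EI_t(z_{t+1})\le\bigl(B_g+A(A+1)\bigr)\|k_{z_{t+1}}-k_{z_i}\|_\cH
  \le C\|z_{t+1}-z_i\|.
\]
The last step uses the finite second moment of the spectral measure.

The initial points are fixed and distinct. Hence all $n$ queries are at mutual
distance at least $2u$, where $u=\exp(-C'n^{5/d})\le1/2$ for a suitable $C'$. At
most one of them lies in the interior of $B(\bar c,u)$. Lemma~\ref{lem:move} now
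gives $g_0+\varphi\in\mathcal G$, on which the algorithm makes the same $n$
queries and has error at least $(\alpha u^2)^2/2$.
\end{proof}

\subsection{The PAC--Bayes Certificate}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
We first recall the definitions in \cite{long}. The decoder is
$K_\theta$-Lipschitz. The encoder outputs
$Z_x=\mathbf m(x)+\mathbf s(x)\odot\mathbf U$, where $\mathbf U$ is standard
normal in $\R^d$ and $x\mapsto(\mathbf m(x),\mathbf s(x))$ is $K_\phi$-Lipschitz.
Put $D_\cX=\operatorname{diam}\cX$, $h(x)=\mathbb E\|x-r(Z_x)\|$ and
$\widehat R_N=N^{-1}\sum_ih(X_i)$. The certificate is
\[
  \varepsilon_N^{\mathrm{cert}}=\min\Bigl\{D_\cX,\ \frac1{\beta_0}
  \inf_{0<\rho\le\rho_0}\Bigl[(1+K_\phi K_\theta)\rho
  +\frac{\min\{D_\cX,\varepsilon_N^{\mathrm{PB}}\}}{c_\mu\rho^m}\Bigr]\Bigr\}.
\]
Here $0<\beta_0\le1$, and $\varepsilon_N^{\mathrm{PB}}$ equals
$\widehat R_N+K_\phi K_\theta D_\cX$ plus nonnegative terms. Since
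$c_\mu\rho^m\le1$, we have
$\varepsilon_N^{\mathrm{cert}}\ge\min\{D_\cX,\varepsilon_N^{\mathrm{PB}}\}$.

Using the same $\mathbf U$ for $x$ and $y$ gives
$\mathbb E\|r(Z_x)-r(Z_y)\|\le K_\phi K_\theta\|x-y\|$. Thus
\[
  \|X_i-X_j\|\le h(X_i)+h(X_j)+K_\phi K_\theta D_\cX.
\]
Averaging over $i$ and $j$ shows that
$N^{-2}\sum_{i,j}\|X_i-X_j\|\le2\varepsilon_N^{\mathrm{PB}}$. This average is also
at most $D_\cX$, and the claim follows.
\end{proof}

\end{document}
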